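# A short proof of the maximum principle for the optimal control of anthracnose

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a short proof of the maximum principle of Fotsa, Houpa, Bekolle, Thron and Ndoumbe for their diffusion model of anthracnose. As in their work, the diffusion is symmetric and uniformly elliptic, the data are nonnegative, the cost is quadratic, and a minimizer is assumed to exist. The proof differentiates one scalar function and completes a square. It needs no invertible semigroup, no linearized equation and no bound on the perturbed state. A separate argument shows that, in the same setting, the principle is also sufficient and there is at most one optimal control. We also correct the switching threshold of the published feedback law.

**KeyWords—** Anthracnose modelling, multiplicative control, maximum principle.

## I. Introduction

Anthracnose is a fungal disease of coffee, mango and other crops. FOTSA et al. in [1] describe it by an inhibition rate $\theta$ which diffuses in a bounded domain and is lowered by a control effort $u$. Their main result on this model, [1, Theorem 14], says that an optimal control minimizes a Hamiltonian at each time. This Hamiltonian need not be convex in the control, so the result says more than first-order stationarity. Our purpose is to prove it more simply.

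### A. Proofs in the literature

The proof in [1] differentiates the state with respect to the width of a needle variation. It exchanges that derivative with the time derivative, transports it by a semigroup and its inverse, and then identifies the adjoint state. The sequel [2] treats impulsive controls and other costs, again through derivatives of the state.

The shortest general method known to us is the increment method of ROZONOER [3]. It pairs the adjoint state with the difference of two states, proves a stability estimate for that difference, and uses the estimate to bound the remainders. For parabolic equations, RAYMOND and ZIDANI in [4] use an intermediate adjoint state, whose convergence must then be established; see [5] for problems with multiplicative controls. CHERTOVSKIH et al. in [6] obtain an exact increment formula for semilinear equations with finitely many controls. Their proof uses differentiability of the flow and Gronwall estimates.

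### B. The present approach

We bound the increment of the cost from above only, by an expression in which the perturbed state does not appear. To do so we add a weighted square to the usual adjoint pairing. Functions of this form are due to KROTOV, and are used by KONNOV and KROTOV in [7] to construct monotone algorithms; see also [8]. What we add is the choice of weight. It falls by one extra unit across the needle, so it stays bounded while its slope absorbs the terms containing the perturbed state.

### C. Organization of the paper

Section II recalls the model and proves the maximum principle; the proof is in subsection II-C. Section III contains complements which that proof does not use: the feedback law, sufficiency and uniqueness. Section IV discusses the scope of the argument.

## II. The diffusion model

### A. Specification of the diffusion model

Let $\Omega\subset\mathbb R^3$ be a bounded open set, $T>0$ and $\theta_1\in[0,1[$. A *control* is a measurable function $u:[0,T]\times\Omega\to[0,1]$. Put
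$$
b_u=\frac{\alpha}{1-\theta_1u},\qquad \mathcal L_uy=b_uy-\operatorname{div}(A\nabla y),
$$
with the boundary condition $A\nabla y\cdot n=0$. The state $\theta_u$ solves
$$
\theta_u'+\mathcal L_u\theta_u=\alpha,\qquad \theta_u(0)=\theta_0, \tag{1}
$$
and the cost is
$$
J(u)=\int_0^T\!\!\int_\Omega(\theta_u^2+k_1u^2)\,dx\,dt+\int_\Omega k_2\,\theta_u(T)^2\,dx .
$$
The data depend only on $x$ and satisfy the following assumptions.

**(H1)** The matrix $A$ is symmetric with integrable entries, and $A\xi\cdot\xi\ge C|\xi|^2$ for a constant $C>0$.

**(H2)** The functions $\alpha\in L^2(\Omega)$ and $\theta_0,k_1,k_2\in L^\infty(\Omega)$ are nonnegative, and $k_1>0$.

These assumptions hold in [1], where the coefficients lie in $H^1(\Omega)$, the boundary is $C^1$, and $\theta_0\in H^2(\Omega)\subset L^\infty(\Omega)$. The admissible class is
$$
U=C\big([0,T];H^1(\Omega;[0,1])\big).
$$

In [1] the definition of $U$ also asks that the semigroup generated by $-\mathcal L_u$ be invertible. Nothing is lost by dropping this condition. For each value $v$ of the control, $\mathcal L_v$ is self-adjoint, nonnegative and unbounded. By the spectral theorem, $e^{-t\mathcal L_v}$ is injective but not surjective for $t>0$. So the condition holds for every control or for none, according to the meaning given to "invertible".

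### B. Well-posedness of the diffusion model

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $V$ be the Hilbert space of those $y\in H^1(\Omega)$ for which
$$
\|y\|_V^2=\int_\Omega\big((1+\alpha)y^2+A\nabla y\cdot\nabla y\big)dx<\infty .
$$
For bounded coefficients, $V=H^1(\Omega)$. As usual, $\mathcal L_u:V\to V'$ is defined by
$$
\langle\mathcal L_uy,q\rangle=\int_\Omega(b_uyq+A\nabla y\cdot\nabla q)\,dx .
$$
This form is symmetric and nonnegative. Since $\alpha\le b_u\le\alpha/(1-\theta_1)$, it is bounded on $V$, and coercive after adding $(y,q)$.

Solutions are taken in $W=L^2(0,T;V)\cap H^1(0,T;V')$. By Green's formula and the energy identity, this includes the strong solutions of [1]. We use three standard facts about linear equations; see [9, Chapter III] for the first two and [10, Lemma 2.3] for the third.

**(F1)** For $f\in L^2(0,T;V')$ and $y_0\in L^2(\Omega)$, the problem $y'+\mathcal L_uy=f$, $y(0)=y_0$ has a unique solution in $W$ (Lions' theorem).

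**(F2)** We have $W\subset C([0,T];L^2(\Omega))$. For $y,q\in W$, the function $(y,q)$ is absolutely continuous, with derivative $\langle y',q\rangle+\langle q',y\rangle$.

**(F3)** For $y\in W$ and $y_-=\min(y,0)$, the function $\|y_-\|^2$ is absolutely continuous, with derivative $2\langle y',y_-\rangle$.

Given a control $u^*$, write $\theta=\theta_{u^*}$. By (F1) with time reversed, there is a unique adjoint state $p\in W$ satisfying
$$
p'=\mathcal L_{u^*}p-2\theta,\qquad p(T)=2k_2\theta(T). \tag{2}
$$

Nonnegative data in (F1) give $y\ge0$, because (F3) then yields $(\|y_-\|^2)'\le0$. Put $M=\max(1,\|\theta_0\|_\infty)$. Comparison with functions constant in space gives, for every control $u$,
$$
0\le\theta_u\le M,\qquad 0\le p\le2M(\|k_2\|_\infty+T-t). \tag{3}
$$
In the next subsection, (3) is used only for $\theta$ and $p$, and only to allow an unbounded $\alpha$.

### C. Optimal control of the diffusion model

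The Hamiltonian of [1] is $\int_\Omega(\theta^2+k_1v^2-p\,\mathcal L_v\theta)\,dx$. Its first term and its diffusion term do not depend on the control value $v$, so they cancel when two values are compared. What remains is
$$
H(t,v)=\int_\Omega\big(k_1v^2-b_v\,\theta(t)\,p(t)\big)dx .
$$
The functions $\theta$ and $p$ are bounded and continuous in $L^2(\Omega)$, and $\alpha\in L^2(\Omega)$. Hence $H$ is bounded and continuous on $[0,T]\times L^2(\Omega;[0,1])$.

The following is [1, Theorem 14], in whose statement $t$ and $t_0$ denote the same instant.

**Theorem 1.** *Assume (H1) and (H2), and let $u^*\in U$ minimize $J$ over $U$. Then for every $t_0\in[0,T]$ and every $u\in U$,*
$$
H(t_0,u^*(t_0))\le H(t_0,u(t_0)).
$$

*Proof.* Put $v=u(t_0)$. For small $h>0$, take an interval $I\subset[0,T]$ of length $h$ containing $t_0$. Take a continuous $\chi:[0,T]\to[0,1]$ which vanishes off $I$ and equals $1$ on $I$ outside a set of length $h^2$. Then $w=u^*+\chi(v-u^*)$ belongs to $U$.

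Let $z=\theta_w-\theta$ and $\delta=b_w-b_{u^*}$. Thus $\mathcal L_w=\mathcal L_{u^*}+\delta$, the function $\delta$ vanishes off $I$, and (1) gives
$$
z'+\mathcal L_wz=-\delta\theta,\qquad z(0)=0. \tag{4}
$$
Define
$$
\Phi=(p,z)+\mu\|z\|^2,\qquad\text{where}\quad \mu'=-1-\frac{\mathbf 1_I}{h},\quad \mu(T)=\|k_2\|_\infty .
$$
Then $0\le\mu\le\|k_2\|_\infty+T+1$. Since $\theta_w^2-\theta^2=2\theta z+z^2$, we have
$$
\Phi(0)=0,\qquad \Phi(T)\ge\int_\Omega k_2\big(\theta_w(T)^2-\theta(T)^2\big)dx .
$$
The operators are symmetric and nonnegative, so (2) and (4) give
$$
(p,z)'=-2(\theta,z)-(\delta p,\theta+z),\qquad (\|z\|^2)'\le-2(\delta\theta,z).
$$
Put $g=\delta(p+2\mu\theta)$, which vanishes off $I$. Completing the square on $I$, we obtain
$$
\begin{aligned}
\Phi'+\|\theta_w\|^2-\|\theta\|^2
&\le-(\delta p,\theta)-(g,z)-\frac{\mathbf 1_I}{h}\|z\|^2\\
&\le-(\delta p,\theta)+\frac h4\|g\|^2 .
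\end{aligned}
$$
Integrate over $[0,T]$ and add the difference of the control costs:
$$
0\le J(w)-J(u^*)\le\int_I\Big(H(t,w(t))-H(t,u^*(t))+\frac h4\|g\|^2\Big)dt. \tag{5}
$$
Here $\|g\|$ is bounded independently of $t$ and $h$, since $|\delta|\le\alpha/(1-\theta_1)$. Also $w(t)=v$ on $I$ outside a set of length $h^2$. Divide (5) by $h$ and let $h\to0$. As $H$ is bounded and continuous, we get $0\le H(t_0,v)-H(t_0,u^*(t_0))$. ∎

The same proof applies to a minimizer over all measurable controls, with $\chi=\mathbf 1_I$. The conclusion then holds at every Lebesgue point of $t\mapsto H(t,u^*(t))$.

## III. Characterization of the optimal control

### A. The feedback law

When $\theta_1>0$, define
$$
\lambda=\frac{\alpha\theta_1^2\theta p}{k_1}\ge0,\qquad s_*=\min\Big\{\theta_1,\frac{1-\theta_1}2\Big\},\qquad \lambda_*=2s_*(1-s_*)^2 .
$$
Since $s_*\le1/3$, the function $2s(1-s)^2$ is strictly increasing on $[0,s_*]$. Let $s(\lambda)$ denote its inverse on $[0,\lambda_*]$.

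**Corollary 2.** *Under the assumptions of Theorem 1, for every $t$ and almost every $x$,*
$$
u^*(t,x)\ \text{ minimizes }\ c\mapsto k_1c^2-\frac{\alpha\theta p}{1-\theta_1c}\ \text{ on }[0,1]. \tag{6}
$$
*If $\theta_1=0$, this means $u^*=0$. If $\theta_1>0$, it is equivalent to*
$$
u^*=\begin{cases}
s(\lambda)/\theta_1&\text{when }\lambda<\lambda_*,\\
s_*/\theta_1\ \text{ or }\ 1&\text{when }\lambda=\lambda_*,\\
1&\text{when }\lambda>\lambda_*.
\end{cases} \tag{7}
$$

*Proof.* By mollification and the continuity of $H$, the value $u^*(t)$ minimizes $H(t,\cdot)$ over all of $L^2(\Omega;[0,1])$. Take $v$ equal to a rational $c\in[0,1]$ on an arbitrary measurable set, and to $u^*(t)$ elsewhere. This gives (6).

With $r=\theta_1c$, the function in (6) is a positive multiple of $G_\lambda(r)=r^2-\lambda/(1-r)$, where $0\le r\le\theta_1$. For $\lambda\le\lambda_*$ and $s=s(\lambda)$,
$$
G_\lambda(r)-G_\lambda(s)=\frac{(r-s)^2(1-r-2s)}{1-r}.
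$$
This gives the first two cases of (7). For $\lambda>\lambda_*$, the difference $G_\lambda-G_{\lambda_*}$ is strictly decreasing. Since $\theta_1$ minimizes $G_{\lambda_*}$, it is the only minimizer of $G_\lambda$. ∎

### B. Sufficiency and uniqueness

COLANERI et al. in [11] showed that the maximum principle is sufficient for finite-dimensional positive systems with controlled diagonal entries and a positive linear terminal cost. The reason is that the state is convex in those entries. We use the same idea, and prove the tangent inequality we need directly for the diffusion equation.

**Theorem 3.** *Assume (H1) and (H2). If a control $u^*$ satisfies (6) almost everywhere, then it is the unique minimizer of $J$ among all controls, up to null sets. In particular, $J$ has at most one minimizer over $U$.*

*Proof.* Let $w$ be any control, and define $z$ and $\delta$ as before. Let $\eta\in W$ solve $\eta'+\mathcal L_{u^*}\eta=-\delta\theta$, $\eta(0)=0$. We first show that $z\ge\eta$.

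For $\sigma\in\mathbb R$, put $y=e^\sigma\theta_w-(1+\sigma)\theta-\eta$ and $c_\sigma=e^\sigma-1-\sigma\ge0$. Then
$$
y'+\mathcal L_{u^*}y=c_\sigma\alpha-\delta\,\partial_\sigma y,\qquad y(0)=c_\sigma\theta_0\ge0 .
$$
By (F3),
$$
\|y_-(t)\|^2\le-\int_0^t\!\!\int_\Omega\big(2\alpha y_-^2+\delta\,\partial_\sigma(y_-^2)\big)dx\,d\tau .
$$
Where $y<0$ we have $0\le e^\sigma\theta_w<(1+\sigma)\theta+\eta$, so $|y|$ and $|\partial_\sigma y|$ are at most $(2+|\sigma|)\theta+|\eta|$ there. Moreover, $\alpha(\theta^2+\eta^2)$ is integrable. We may therefore multiply by $\rho(\sigma)=e^{-(1-\theta_1)|\sigma|}$ and integrate by parts in $\sigma$. Since $|\delta\,\partial_\sigma\rho|\le\alpha\rho$, this gives
$$
\int_{\mathbb R}\rho\,\|y_-(t)\|^2d\sigma\le\int_{\mathbb R}\int_0^t\!\!\int_\Omega(\delta\,\partial_\sigma\rho-2\alpha\rho)\,y_-^2\,dx\,d\tau\,d\sigma\le0 .
$$
By continuity in $\sigma$, we have $y(t)\ge0$ for every $\sigma$. The case $\sigma=0$ is $z(t)\ge\eta(t)$.

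It follows that $\theta_w^2-\theta^2\ge2\theta\eta+z^2$. On the other hand, integrating $(p,\eta)'=-2(\theta,\eta)-(\delta p,\theta)$ gives
$$
2\int_0^T(\theta,\eta)\,dt+2\big(k_2\theta(T),\eta(T)\big)=-\int_0^T(\delta p,\theta)\,dt .
$$
Together with (6), these yield
$$
J(w)-J(u^*)\ge\int_0^T\big(H(t,w(t))-H(t,u^*(t))+\|z\|^2\big)dt\ge\int_0^T\|z\|^2dt .
$$
Thus $u^*$ is a minimizer.

If $J(w)=J(u^*)$, then $z=0$, and so $\delta\theta=0$ by (4). The control $m=(w+u^*)/2$ satisfies $|b_m-b_{u^*}|\le|\delta|$, so its state is also $\theta$. Unless $w=u^*$ almost everywhere, strict convexity of the control cost gives $J(m)<J(u^*)$, which is impossible. ∎

### C. Comparison with the published law

For $\theta_1\le1/3$, formula (7) agrees with the rule displayed after Theorem 14 in [1]. For $\theta_1>1/3$, that rule switches to full effort at $\lambda=8/27$, where the interior local minimum of $G_\lambda$ disappears. The global minimum moves earlier, at
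$$
\lambda_*=\tfrac14(1-\theta_1)(1+\theta_1)^2<\tfrac8{27}.
$$

The difference affects actual minimizers. Take $\alpha=1$, $\theta_1=\theta_0=k_2=1/2$ and $k_1=7/32$. The control $u^*\equiv1$ has $\theta\equiv p\equiv1/2$, so that
$$
\lambda_*=\frac9{32}<\lambda=\frac27<\frac8{27}.
$$
By Theorem 3 it is the unique optimal control, whereas the rule of [1] returns a value at most $2/3$.

Controls independent of $x$ reduce this example to the within-host model of [1], with terminal cost $f(\theta)=\theta^2/2$. The feedback formula in [1, Theorem 5] therefore also fails for these data. The Hamiltonian inequality of [1, Theorem 14] is unaffected.

## IV. Discussion

Theorem 1 rests on the single inequality (5). Compared with [1], its proof has no derivative with respect to the needle width, no exchange of derivatives and no semigroup representation. Its variations are continuous in time, so it uses minimality only within $U$.

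Compared with the increment method, the saving is smaller: the stability estimate and the remainder bounds are replaced by one completed square. Nonnegativity of $\mathcal L_w$, which would underlie that estimate, is used once, to discard a term.

Like [1, Theorem 14], our Theorem 1 assumes that a minimizer exists. The existence result [1, Theorem 12] concerns a smaller class of controls, with prescribed Lipschitz and gradient bounds, and we make no claim about minimizers over that class. Theorem 3 does show that any solution of the system (1), (2), (6) gives the optimal control.

## References

[1] D. Fotsa, E. Houpa, D. Bekolle, C. Thron and M. Ndoumbe, *Mathematical modelling and optimal control of anthracnose*, arXiv:1307.1754.

[2] D. J. Fotsa Mbogne and C. Thron, *Optimal control of anthracnose using mixed strategies*, arXiv:1406.3811.

[3] L. I. Rozonoer, *L. S. Pontryagin's maximum principle in the theory of optimum systems, I*, Automation and Remote Control 20 (1959).

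[4] J.-P. Raymond and H. Zidani, *Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations*, Applied Mathematics and Optimization 39 (1999).

[5] T. Breitenbach and A. Borzì, *On the SQH scheme to solve nonsmooth PDE optimal control problems*, Numerical Functional Analysis and Optimization 40 (2019).

[6] R. Chertovskih, N. Pogodaev, M. Staritsyn and A. P. Aguiar, *Exact cost-increment formula for optimal control of semilinear evolution equations*, arXiv:2603.16383.

[7] A. I. Konnov and V. F. Krotov, *On global methods for the successive improvement of control processes*, Automation and Remote Control 60 (1999).

[8] D. Reich, M. Ndong and C. P. Koch, *Monotonically convergent optimization in quantum control using Krotov's method*, arXiv:1008.5126.

[9] R. E. Showalter, *Monotone Operators in Banach Space and Nonlinear Partial Differential Equations*, American Mathematical Society, 1997.

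[10] W. Arendt, D. Dier and E. M. Ouhabaz, *Invariance of convex sets for non-autonomous evolution equations governed by forms*, Journal of the London Mathematical Society 89 (2014). Numbering as in arXiv:1303.1167.

[11] P. Colaneri, R. H. Middleton, Z. Chen, D. Caporale and F. Blanchini, *Convexity of the cost functional in an optimal control problem for a class of positive switched systems*, Automatica 50 (2014).
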